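# Confidence bands for inverse regression models: a short proof of the Gumbel limit without strong approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the limit theorem of Birke, Bissantz and Holzmann for the maximal deviation of a deconvolution kernel estimator from its mean. The setting is theirs: an equispaced, expanding design, i.i.d. errors with four moments, a band-limited kernel and an ordinary smooth convolution function, with rate conditions on the bandwidth and on the convergence of the deconvolution kernel. Our hypotheses are implied by theirs. We split the sample into interleaved subsamples. By Parseval's identity each of them already has nearly the limiting covariance, so that a single Lindeberg exchange leads to the limiting stationary Gaussian process. The classical extreme value theorem for that process is quoted, as in the original proof. No strong approximation, Brownian motion or stochastic integral is needed.

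Keywords: Confidence bands, Deconvolution, Inverse problems, Lindeberg method, Sampling theorem

## 1 Introduction

Consider the inverse regression model

$$Y_r=(\Psi*\theta)(z_r)+\epsilon_r,\qquad z_r=\frac{r}{na_n},\qquad r=-n,\dots,n. \tag{1}$$

Here $\Psi$ is a known real convolution function, $\theta$ is the unknown signal, and $a_n\to0$. The errors are i.i.d. and centered, with variance $\sigma^2>0$ and finite fourth moment. Write $\Phi_f(\omega)=\int f(x)e^{i\omega x}\,dx$. Given a kernel $k$ and a bandwidth $h=h_n$, the $j$th derivative of $\theta$ is estimated by

$$\hat\theta_n^{(j)}(x)=\frac{1}{nh^{j+1}a_n}\sum_{r=-n}^nY_r\,K^{(j)}\Big(\frac{x-z_r}{h};h\Big), \tag{2}$$

where

$$K^{(j)}(z;h)=\frac1{2\pi}\int_{\mathbb R}(-i\omega)^je^{-i\omega z}\frac{\Phi_k(\omega)}{\Phi_\Psi(\omega/h)}\,d\omega .$$

For compactly supported $\Phi_k$ and polynomially decaying $\Phi_\Psi$, and under conditions recalled in Section 2, Birke, Bissantz and Holzmann (2008, Theorem 1) obtained a Gumbel limit for the supremum of $|\hat\theta_n^{(j)}-E\hat\theta_n^{(j)}|$ over $[0,1]$. Their asymptotic confidence bands rest on this result, and our aim is to prove it more simply. We refer to their paper as BBH and use the numbering of the 2008 version.

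The usual route to such theorems is due to Bickel and Rosenblatt (1973). One couples the data with a Gaussian process, modifies that process until it is stationary, and applies an extreme value theorem. Eubank and Speckman (1993) followed this route in direct regression, and Bissantz et al. (2007) in density deconvolution. In model (1), BBH start from an almost sure invariance principle with a rate and pass through four intermediate processes. Proksch, Bissantz and Dette (2015) treat multivariate predictors and relax the assumptions, again by strong approximation. For a related Berkson model, Proksch, Bissantz and Holzmann (2020) combine a Gaussian approximation with anti-concentration, which yields bounds on the coverage error in place of a Gumbel limit.

A second line of work compares the laws of maxima directly. Chatterjee (2005) applied the exchange argument of Lindeberg (1922) to a smooth substitute for the maximum. Chernozhukov, Chetverikov and Kato (2013, 2014, 2015) used the same substitute for sums of random vectors, for discretized empirical processes and for Gaussian vectors with unequal covariances. Lemma 5 below is an elementary form of their comparison inequalities. We prove it in full, but the idea and the derivative bounds belong to these authors.

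Our contribution is a grouping of the observations for which this elementary inequality suffices. We split the design into about $na_nh$ interleaved grids, each with spacing about $h$. The kernel is band-limited, so by the sampling theorem (Shannon, 1949) a Riemann sum of a product of two kernels over such a grid, extended to the whole line, *equals* the corresponding integral. The estimation error is therefore a normalized sum of independent processes, all with almost the same stationary covariance, and one can argue as for the ordinary central limit theorem. Splitting into residue classes is familiar in signal processing as the polyphase decomposition. We are not aware of an earlier use of it for the present problem.

Section 2 contains the assumptions and the results, and Section 3 compares the two proofs. The proofs themselves are in the appendix.

## 2 Confidence bands for inverse regression

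### 2.1 Regularity assumptions

Fix an integer $j\ge0$. As in BBH, we suppose throughout that the continuous function $\Phi_\Psi$ has no zeros and that $\Psi$ is ordinary smooth, in the sense that

$$\omega^\beta\,\Phi_\Psi(\omega)\to C_\epsilon\qquad(\omega\to\infty) \tag{3}$$

for some $\beta\ge0$ and $C_\epsilon\in\mathbb C\setminus\{0\}$. Let $c(\omega)=C_\epsilon$ for $\omega\geq0$ and $c(\omega)=\overline{C_\epsilon}$ for $\omega<0$. The limit kernel (Bissantz et al., 2007) is

$$K^{(j)}(z)=\frac1{2\pi}\int_{\mathbb R}(-i\omega)^je^{-i\omega z}\,\frac{|\omega|^\beta\Phi_k(\omega)}{c(\omega)}\,d\omega . \tag{4}$$

We write $\|\cdot\|_2$ for the norm of $L^2(\mathbb R)$ and $\|\cdot\|_I$ for the supremum norm on an interval $I$.

**Assumption 1.** The function $\Phi_k$ is real, even and continuously differentiable. It vanishes outside $[-1,1]$, and $\Phi_k(0)=1$.

**Assumption 2.** As $h\to0$,
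$$\big\|h^\beta K^{(j)}(\cdot\,;h)-K^{(j)}\big\|_2=O\big((\log(1/h))^{-3}\big).$$

Assumption 1 is contained in the assumption of the same number in BBH. Assumption 2 follows from parts B and C of their second assumption, as we show in the proof of Corollary 2.

### 2.2 Asymptotic confidence bands

The standardized stochastic error is

$$Z_n^{(j)}(x)=\frac{n^{1/2}h^{\beta+j+1/2}a_n^{1/2}}{\sigma}\Big(\hat\theta_n^{(j)}(x)-E\hat\theta_n^{(j)}(x)\Big),$$

and the norming constants are

$$C_{K,1}=\frac{1}{2\pi|C_\epsilon|^2}\int|\omega|^{2(\beta+j)}\Phi_k^2(\omega)\,d\omega,\qquad 
C_{K,2}=\frac{\int|\omega|^{2(\beta+j+1)}\Phi_k^2(\omega)\,d\omega}{\int|\omega|^{2(\beta+j)}\Phi_k^2(\omega)\,d\omega}, \tag{5}$$

$$d_n=(2\log(1/h))^{1/2}+\frac{\log\big(C_{K,2}^{1/2}/(2\pi)\big)}{(2\log(1/h))^{1/2}} .$$

**Theorem 1.** *In model (1), suppose that (3) and Assumptions 1 and 2 hold, and that*

$$h\to0,\qquad a_n\to0,\qquad \frac{na_nh^{5/2}}{(\log(1/h))^{9}}\to\infty. \tag{6}$$

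*Then for every $\kappa\in\mathbb R$,*

$$P\Big((2\log(1/h))^{1/2}\big(\|Z_n^{(j)}\|_{[0,1]}/C_{K,1}^{1/2}-d_n\big)\le\kappa\Big)\to\exp(-2e^{-\kappa}). \tag{7}$$

The event in (7) says that the band

$$\hat\theta_n^{(j)}(x)\pm\Big(\frac{\sigma^2C_{K,1}}{nh^{2(\beta+j)+1}a_n}\Big)^{1/2}\Big(d_n+\frac{\kappa}{(2\log(1/h))^{1/2}}\Big)$$

contains $E\hat\theta_n^{(j)}(x)$ for all $x\in[0,1]$. The passage to a band for $\theta^{(j)}$ requires a bias estimate, a separate matter which we do not revisit.

The theorem of BBH is a special case of Theorem 1.

**Corollary 2.** *Let (3) and Assumption 1 hold, and put $D_h=h^\beta K^{(j+1)}(\cdot\,;h)-K^{(j+1)}$. Suppose that for some $\delta>0$,*

$$\int_{|z|\ge e}|D_h(z)|\,|z|^{1/2}(\log\log|z|)^{1/2}\,dz=O(h^{1/2+\delta}),\qquad \|D_h\|_{\mathbb R}=O(h^{1/2+\delta}). \tag{8}$$

*If $a_n\to0$, $h^{2\delta}\log(n)/a_n\to0$ and $h^3a_n^3n/(\log n)^2\to\infty$, then (7) holds.*

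The conditions (8) are Assumptions 2.B and 2.C of BBH, and the conditions on $h$ and $a_n$ are exactly theirs. Applying the corollary to each order $j$ that they consider gives their Theorem 1 in full. Their Assumptions 2.A, 2.D and 3 are not needed.

**Remark 1.** It matters that Assumption 2.D of BBH is dropped. It asks for exponentially decreasing tails of $K^{(j)}$, and was already noted to be restrictive by Proksch et al. (2015, Remark 3). Taken literally, it cannot hold together with Assumption 1: the Fourier transform of $K^{(j)}$ would be analytic and compactly supported, hence zero.

Our hypotheses can be met. Under Assumption 1, Assumption 2 holds whenever $\omega^\beta\Phi_\Psi(\omega)=C_\epsilon+O(\omega^{-\gamma})$ for some $\gamma>0$. Indeed, $h^\beta/\Phi_\Psi(\omega/h)-|\omega|^\beta/c(\omega)$ is then uniformly bounded on $[-1,1]$ and is $O(h^{\gamma/2})$ for $h^{1/2}\le|\omega|\le1$. By Plancherel's identity the squared norm in Assumption 2 is $O(h^{1/2}+h^\gamma)$. The Laplace density is an example, with $\beta=\gamma=2$.

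## 3 Conclusions

Both the proof of BBH and the present one end with the classical limit theorem for a fixed stationary Gaussian process (Lemma 3). The work lies in reaching that process.

BBH make the errors Gaussian, replace a sum by a stochastic integral, replace the kernel by its limit, and extend the range of integration. Each of the four steps needs a uniform bound on sample paths. These bounds draw on a strong invariance principle, the modulus of continuity of Brownian motion and the law of the iterated logarithm.

Here the passage from sum to integral is an identity. The change of kernel and the finiteness of the design enter through one deterministic estimate in $\ell^2$ (Lemma 4), and the non-normality of the errors is handled by Taylor's formula (Lemma 5). Since only covariances have to be matched, a logarithmic rate in $L^2$ replaces the four kernel conditions of BBH. The argument does rely on the equispaced design and the band-limited kernel, and we have not tried to optimize (6).

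## References

Bickel, P. J. and Rosenblatt, M. (1973), On some global measures of the deviations of density function estimates. *Ann. Statist.*, **1**, 1071–1095.

Birke, M., Bissantz, N. and Holzmann, H. (2008), Confidence bands for inverse regression models – with application to gel electrophoresis. Technical report, July 3, 2008. Revised version: *Inverse Problems*, **26** (2010), 115020.

Bissantz, N., Dümbgen, L., Holzmann, H. and Munk, A. (2007), Nonparametric confidence bands in deconvolution density estimation. *J. R. Statist. Soc. B*, **69**, 483–506.

Chatterjee, S. (2005), A simple invariance theorem. arXiv:math/0508213.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2013), Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.*, **41**, 2786–2819.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2014), Gaussian approximation of suprema of empirical processes. *Ann. Statist.*, **42**, 1564–1597.

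Chernozhukov, V., Chetverikov, D. and Kato, K. (2015), Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probab. Theory Relat. Fields*, **162**, 47–70.

Eubank, R. L. and Speckman, P. L. (1993), Confidence bands in nonparametric regression. *J. Amer. Statist. Assoc.*, **88**, 1287–1301.

Leadbetter, M. R., Lindgren, G. and Rootzén, H. (1983), *Extremes and Related Properties of Random Sequences and Processes*. Springer, New York.

Lindeberg, J. W. (1922), Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. *Math. Z.*, **15**, 211–225.

Proksch, K., Bissantz, N. and Dette, H. (2015), Confidence bands for multivariate and time dependent inverse regression models. *Bernoulli*, **21**, 144–175.

Proksch, K., Bissantz, N. and Holzmann, H. (2020), Simultaneous inference for Berkson errors-in-variables regression under fixed design. arXiv:2009.00936.

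Shannon, C. E. (1949), Communication in the presence of noise. *Proc. IRE*, **37**, 10–21.

## 4 Appendix: Proofs

We quote the following classical result.

**Lemma 3.** *(Bickel and Rosenblatt, 1973, Theorem A1 and Corollary A1; see also Leadbetter et al., 1983, Sections 8.2 and 11.1.) Let $G$ be a centered stationary Gaussian process with continuous paths. Suppose that its covariance function satisfies $R(t)=1-\tau t^2/2+o(t^2)$ as $t\to0$, with $\tau>0$, and $R(t)=O(1/t)$ as $t\to\infty$. Put $u=(2\log T)^{1/2}$. Then for every $\kappa\in\mathbb R$, as $T\to\infty$,*

$$P\Big(u\big(\|G\|_{[0,T]}-u\big)-\log\frac{\tau^{1/2}}{2\pi}\le\kappa\Big)\to\exp(-2e^{-\kappa}).$$

Assume the hypotheses of Theorem 1 and, without loss of generality, $\sigma=1$. Set

$$T=1/h,\qquad N=na_nh,\qquad L_h=C_{K,1}^{-1/2}h^\beta K^{(j)}(\cdot\,;h),\qquad L=C_{K,1}^{-1/2}K^{(j)} .$$

Take $n$ so large that $T\ge e$, $N\ge1$ and $a_n\le1/2$. From now on $\|\cdot\|=\|\cdot\|_{[0,T]}$, and $C$ denotes constants that do not depend on $n$ or on any running index or argument. By (2), the variable $\|Z_n^{(j)}\|_{[0,1]}/C_{K,1}^{1/2}$ equals $\|X\|$, where

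$$X(t)=N^{-1/2}\sum_{|r|\le n}\epsilon_r\,L_h(t-r/N).$$

*The Gaussian process.* Let

$$R(t)=\int L(z+t)L(z)\,dz=\frac1{2\pi}\int_{-1}^1\cos(\omega t)\,|\Phi_L(\omega)|^2\,d\omega .$$

By (4) and (5), $R(t)=1-C_{K,2}t^2/2+o(t^2)$. The functions $\Phi_L$ and $|\Phi_L|^2$ have compact support and bounded variation, so one integration by parts gives

$$|L(t)|+|R(t)|\le C/|t|. \tag{9}$$

Let $G$ be a centered stationary Gaussian process with covariance function $R$. As $R$ is smooth, $G$ can be taken with continuously differentiable paths, and $G'(t)$ is $N(0,C_{K,2})$. Lemma 3 applies to $G$ with $\tau=C_{K,2}$.

*The sampling identity.* Let $f,g\in L^2(\mathbb R)$ be real and continuous, with Fourier transforms vanishing outside $[-1,1]$. Then

$$q\sum_{l\in\mathbb Z}f(z+lq)\,g(z+lq)=\int fg\qquad(z\in\mathbb R,\ 0<q\le\pi). \tag{10}$$

This is Parseval's identity, because the numbers $qf(z+lq)$ are the Fourier coefficients of $e^{-i\omega z}\Phi_f(\omega)$ on $[-\pi/q,\pi/q]$. It applies to $L$, $L_h$, $L_h-L$ and $L_h'$, and to their translates and reflections.

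*The subsamples.* Let $m=\lceil N\rceil$ and $q=m/N\in[1,2]$. Sorting the indices $r$ by their residue modulo $m$ gives

$$X=m^{-1/2}\sum_{\nu=1}^mX_\nu,\qquad X_\nu(t)=q^{1/2}\sum_{r\in\nu+m\mathbb Z,\ |r|\le n}\epsilon_r\,L_h(t-r/N).$$

The processes $X_1,\dots,X_m$ are independent and centered. For each $\nu$, the points $r/N$ with $r\in\nu+m\mathbb Z$ form a grid of spacing $q$, so (10) is available.

**Lemma 4.** *For $1\le\nu\le m$ and $s,t\in[0,T]$,*

*(a) $|EX_\nu(s)X_\nu(t)-R(s-t)|\le C(\log T)^{-3}$;*

*(b) $EX_\nu'(t)^2\le C$ and $E\|X_\nu\|^4+E\|G\|^4\le CT$.*

*Proof.* (a) Define $v(t),w(t)\in\ell^2(\nu+m\mathbb Z)$ by

$$v_r(t)=q^{1/2}L(t-r/N),\qquad w_r(t)=q^{1/2}L_h(t-r/N)\,1_{\{|r|\le n\}} .$$

Then $\langle w(s),w(t)\rangle=EX_\nu(s)X_\nu(t)$. By (10), $\langle v(s),v(t)\rangle=R(s-t)$, and in particular $v(t)$ is a unit vector. If $|r|>n$, then $|r|/N>T/a_n\ge2T$, so that $|t-r/N|>T$. Using (10) for the indices $|r|\le n$ and (9) for the others, we get

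$$\|w(t)-v(t)\|_{\ell^2}^2\le\|L_h-L\|_2^2+C\sum_{l\ge0}(T+l)^{-2}\le C(\log T)^{-6},$$

where the last step uses Assumption 2. The Cauchy–Schwarz inequality now gives (a).

(b) By (10), the variances of $X_\nu(t)$ and $X_\nu'(t)$ are at most $\|L_h\|_2^2$ and $\|L_h'\|_2^2$. Since $\Phi_{L_h}$ vanishes outside $[-1,1]$, we have $\|L_h'\|_2\le\|L_h\|_2\le C$. Expanding the fourth power shows that $E(\sum c_r\epsilon_r)^4\le\max(3,E\epsilon_0^4)(\sum c_r^2)^2$ for real $c_r$. Hence $EX_\nu(t)^4+EX_\nu'(t)^4\le C$, and the same bound holds for $G$.

For $f\in C^1[0,T]$ we have $f(t)^4\le f(s)^4+4\int_0^T|f^3f'|$. Averaging over $s$ and using $4|f^3f'|\le3f^4+(f')^4$ gives the Sobolev inequality

$$\|f\|^4\le4\int_0^T\big(f^4+(f')^4\big).$$

Apply it to $X_\nu$ and to $G$, and take expectations. □

The next lemma is Lindeberg's argument. We write $|x|_\infty=\max_l|x_l|$.

**Lemma 5.** *Let $U_1,\dots,U_m,V_1,\dots,V_m$ be independent centered random vectors in $\mathbb R^M$. Suppose that for each $\nu$ the covariance matrices of $U_\nu$ and $V_\nu$ differ by at most $\Delta$ in every entry, and that $E|U_\nu|_\infty^3+E|V_\nu|_\infty^3\le B$. Put $U=m^{-1/2}\sum U_\nu$ and $V=m^{-1/2}\sum V_\nu$. If the first three derivatives of $\varphi\in C^3(\mathbb R)$ are bounded by $1$ in absolute value, then for every $\lambda\ge1$,*

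$$\big|E\varphi(|U|_\infty)-E\varphi(|V|_\infty)\big|\le\frac{2\log(2M)}{\lambda}+2\lambda\Delta+\frac{3\lambda^2B}{m^{1/2}} .$$

*Proof.* Replace each vector $x$ by $(x,-x)\in\mathbb R^{2M}$. This leaves $\Delta$ and $B$ unchanged and turns $|x|_\infty$ into the largest coordinate. The function $F(x)=\lambda^{-1}\log\sum_le^{\lambda x_l}$ satisfies

$$0\le F(x)-\max_lx_l\le\lambda^{-1}\log(2M).$$

At the cost of the first term of the bound, it therefore suffices to compare $EH(U)$ with $EH(V)$, where $H=\varphi\circ F$.

The derivatives $p_l=\partial_lF$ are positive and sum to $1$, and

$$\partial_rp_l=\lambda p_l(1_{\{l=r\}}-p_r),\qquad \partial_s\partial_rp_l=\lambda(1_{\{l=r\}}-p_r)\,\partial_sp_l-\lambda p_l\,\partial_sp_r .$$

Thus the absolute values of the partial derivatives of $F$ of orders one, two and three sum to at most $1$, $2\lambda$ and $6\lambda^2$, respectively. By the chain rule,

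$$\sum_{l,r}|\partial_l\partial_rH|\le3\lambda,\qquad\sum_{l,r,s}|\partial_l\partial_r\partial_sH|\le13\lambda^2. \tag{11}$$

With $W_\nu=m^{-1/2}\big(\sum_{\mu<\nu}U_\mu+\sum_{\mu>\nu}V_\mu\big)$ we have the telescoping sum

$$EH(U)-EH(V)=\sum_{\nu=1}^mE\big[H(W_\nu+m^{-1/2}U_\nu)-H(W_\nu+m^{-1/2}V_\nu)\big].$$

Expand both terms in the bracket to second order about $W_\nu$, which is independent of $(U_\nu,V_\nu)$. The constant terms cancel and the linear terms have mean zero. By (11), the means of the quadratic terms differ by at most $3\lambda\Delta/(2m)$, and the two remainders together contribute at most $13\lambda^2B/(6m^{3/2})$. Summing over $\nu$ completes the proof. □

*Proof of Theorem 1.* Let $u=(2\log T)^{1/2}$. Let $\varphi$ be smooth and compactly supported, scaled so that its first three derivatives are bounded by $1$. Such functions determine weak convergence to a probability law, and the limit in (7) is a continuous distribution function. By Lemma 3 it is therefore enough to show that

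$$\rho_n:=E\varphi\big(u\|X\|-ud_n\big)-E\varphi\big(u\|G\|-ud_n\big)\to0 .$$

Put $M=\lceil T^3\rceil$ and $t_l=lT/M$ for $1\le l\le M$. Every point of $[0,T]$ is within $T^{-2}$ of some $t_l$. Hence, by the Cauchy–Schwarz inequality,

$$0\le\|f\|-\max_l|f(t_l)|\le T^{-1}\Big(\int_0^T(f')^2\Big)^{1/2},\qquad f\in C^1[0,T].$$

For $f=X$ and $f=G$ the right side has mean at most $CT^{-1/2}$, because $EX'(t)^2=m^{-1}\sum_\nu EX_\nu'(t)^2\le C$ and $EG'(t)^2=C_{K,2}$. So replacing both suprema by maxima over the $t_l$ changes $\rho_n$ by at most $CuT^{-1/2}$.

Let $G_1,\dots,G_m$ be independent copies of $G$, independent of the errors. Then $m^{-1/2}\sum G_\nu$ has the law of $G$. Apply Lemma 5 to the function $\varphi(\cdot-ud_n)$ and the vectors

$$U_\nu=\big(uX_\nu(t_l)\big)_{l\le M},\qquad V_\nu=\big(uG_\nu(t_l)\big)_{l\le M}.$$

By Lemma 4 we may take $\Delta=Cu^{-4}$ and $B=Cu^3T^{3/4}$. Moreover, $\log(2M)\le Cu^2$ and $m\ge N$. The choice $\lambda=u^3$ gives

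$$|\rho_n|\le C\Big(\frac{u}{T^{1/2}}+\frac1u+\frac{u^9T^{3/4}}{N^{1/2}}\Big).$$

The square of the last fraction is $(2\log(1/h))^9/(na_nh^{5/2})$. All three terms therefore tend to zero by (6). □

*Proof of Corollary 2.* We verify the hypotheses of Theorem 1. From $a_n\to0$ and $h^{2\delta}\log(n)/a_n\to0$ we get $h\to0$. From $h^3a_n^3n/(\log n)^2\to\infty$ we get $na_nh^3\to\infty$. Since $h^{-1/2}/(\log(1/h))^9\to\infty$, condition (6) follows.

The function $f=h^\beta K^{(j)}(\cdot\,;h)-K^{(j)}$ has derivative $D_h$, and it vanishes at $\pm\infty$ by the Riemann–Lebesgue lemma. If $I_z$ denotes the interval between $0$ and $z$, then

$$|f(x)|\le\int|D_h(z)|\,1_{I_z}(x)\,dz\qquad(x\ne0).$$

Minkowski's integral inequality yields

$$\|f\|_2\le\int|D_h(z)|\,|z|^{1/2}\,dz=O(h^{1/2+\delta}),$$

where we used the first part of (8) for $|z|\ge e^e$ and the second part for $|z|<e^e$. Thus Assumption 2 holds. □
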